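# Newton Iteration for Optimizing over Analytic Functions: A Short Proof of Local Convergence at Nondegenerate Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Write $H_N^\infty$ for the bounded analytic functions from the unit disk $D$ to $C^N$. Helton, Merino and Walker introduced a Newton iteration for the optimality conditions of the problem

$$OPT^\infty\qquad \text{minimize }\ \sup_\theta \Gamma(e^{i\theta},f(e^{i\theta}))\ \text{ over smooth } f\in H_N^\infty .$$

Their main theorem concerns a smooth, strictly plurisubharmonic $\Gamma$ and a smooth solution of these conditions that satisfies three nondegeneracy hypotheses. It says that the Jacobian is invertible near the solution, so that the iteration converges quadratically.

We give a short proof under the same hypotheses. The Jacobian is a symmetric operator, and it differs from multiplication by an invertible matrix function by a smoothing operator. No index theory is needed.

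We obtain invertibility on a neighborhood in the supremum norm, and local quadratic convergence in the Sobolev norm $(\sum(1+|n|)^p|\hat x_n|^2)^{1/2}$ for every $p>1$. The original statements also allow neighborhoods in the norms with $0\le p\le1$. An example shows that they are false for those exponents.

**Contents**

1. Introduction
2. Convergence of the Newton iteration for $OPT^\infty$
3. Failure of the theorem for $p\le 1$
4. References

## 1 Introduction

Let $\Gamma:\partial D\times C^N\to R^+$ be smooth. The problem

$$OPT^\infty\qquad \text{minimize }\ \sup_\theta \Gamma(e^{i\theta},f(e^{i\theta}))\ \text{ over smooth } f\in H_N^\infty$$

models worst case design of a stable system in the frequency domain. In [HMW] its first order optimality conditions are written as an equation $T(f,\beta)=0$, where $\beta$ encodes a multiplier, and this equation is solved by Newton's method.

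Theorem 6 and Corollary 1 of [HMW] justify the method. They assume that $\Gamma$ is strictly plurisubharmonic and that a smooth solution satisfies hypotheses i–iii of Subsection 2.3 below. They conclude that $T'$ is invertible near the solution and that convergence is locally quadratic.

This article gives a short proof of both results, as Theorem 1 and Corollary 1 below. One correction to the statements is unavoidable. In [HMW] "near" may be measured in any Sobolev norm $\mathcal S_p$ with $p\ge0$. We prove the results for all $p>1$ and disprove them for $0\le p\le1$.

**Motivation and earlier work.**

The proof in [HMW] writes $T'$ as a conjugate Toeplitz operator plus a Hankel operator, and argues that its Fredholm index is zero. That argument inverts a Toeplitz operator by spectral factorization. An addendum notes that the symbol is not positive definite, as the method requires, and indicates a repair. The null space is then studied using a factorization theorem for vector valued outer functions and polynomial approximation. Later, Dym, Helton and Merino [DHM] used block Toeplitz theory to obtain tests for index zero in the more general multidisk problem.

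Our proof needs none of these tools. The map $T$ is the gradient of a Lagrangian, so $T'$ is symmetric, and there is no index to compute. A single identity, (7) below, gives closed range and regularity in all Sobolev spaces at once. The outer hypothesis is used only to say that a certain function has no zeros.

Several ingredients are borrowed. Formula (4) is a rearrangement of [HMW, Lemma 2], and our null space argument has the same three stages as [HMW, Theorem 5], in shortened form. Viewing Newton's equations as the Hessian system of a Lagrangian is standard in constrained optimization. Identity (7) is the classical device behind the Fredholm theory of Toeplitz operators with invertible continuous symbol [BS]. What is offered here is the short route obtained by combining them, together with the correct range of $p$. No result of [HMW] or [DHM] is used in the proofs.

**Notation.**

We write $\chi(e^{i\theta})=e^{i\theta}$, and $\int$ means integration against $d\theta/2\pi$. Vectors are columns and $z^t$ is the transpose. Smooth means $C^\infty$. Operators are only required to be real linear.

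The projections $P$, $P_{\le0}$ and $P_{<0}$ keep the Fourier coefficients of index $\ge0$, $\le0$ and $<0$, respectively. The Hardy space $H^2_m$ of $C^m$-valued functions is regarded as a real Hilbert space, with $\langle y,u\rangle=\Re\int\bar u^ty$. Its smooth elements form the space $\mathcal A_m^\infty$.

For $p\ge0$ the Sobolev space $\mathcal S_p$ has the norm

$$\|u\|_p^2=\sum_n(1+|n|)^p|\hat u_n|^2,$$

which is equivalent to the one in [HMW]. Thus $\|\cdot\|_0$ is the $L^2$ norm. The supremum norm is $\|\cdot\|_\infty$. We use the following elementary facts:

- multiplication by a smooth function is bounded on each $\mathcal S_p$;
- $\bigcap_p\mathcal S_p=C^\infty$;
- the inclusion $\mathcal S_1\subset L^2$ is compact;
- $\|u\|_\infty\le C_p\|u\|_p$ when $p>1$.

## 2 Convergence of the Newton iteration for $OPT^\infty$

### 2.1 The equations

For $x=(f,\beta)\in\mathcal A_N^\infty\times\mathcal A_1^\infty=\mathcal A^\infty_{N+1}$ put

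$$w=1+2\Re(\chi\beta),\qquad a_j=\frac{\partial\Gamma}{\partial z_j}(\cdot,f),\qquad A_{jk}=\frac{\partial^2\Gamma}{\partial z_j\partial\bar z_k}(\cdot,f),\qquad B_{jk}=\frac{\partial^2\Gamma}{\partial z_j\partial z_k}(\cdot,f).$$

Then $\int w=1$, the matrix $A$ is Hermitian, and $B$ is symmetric. Strict plurisubharmonicity of $\Gamma$ makes $A$ positive definite.

The optimality conditions require $\Gamma(\cdot,f)$ to be constant and $wa$ to lie in $\chi H_N^2$, with $w>0$. Apart from the sign of $w$, they say that $T(x)=0$, where

$$T(x)=\big(P_{\le0}[wa],\ P_{<0}[\Gamma(\cdot,f)]\big). \tag{1}$$

The values of $T$ lie in $Y=\overline{\mathcal A_N^\infty}\times\overline{\chi\mathcal A_1^\infty}$, where the bars denote complex conjugation. Differentiation in the direction $(\epsilon,\delta)$ gives

$$T'_x(\epsilon,\delta)=\big(P_{\le0}[w(A\bar\epsilon+B\epsilon)+va],\ P_{<0}[2\Re(a^t\epsilon)]\big),\qquad v=2\Re(\chi\delta). \tag{2}$$

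The Newton step is

$$\tilde x=x-(T'_x)^{-1}T(x). \tag{3}$$

### 2.2 $T'$ in symmetric form

The map $J(u_1,u_2)=(\bar u_1,\overline{\chi u_2})$ is a bijection from $Y$ onto $\mathcal A_{N+1}^\infty$, bounded with bounded inverse in every $\mathcal S_p$ norm. We have

$$JT(x)=P\big(w\bar a,\ \bar\chi\,\Gamma(\cdot,f)\big),$$

which is half the gradient of the Lagrangian $\int w\,\Gamma(\cdot,f)$. Applying $J$ to (2), with $y=(\epsilon,\delta)$, gives

$$L_xy:=JT'_xy=P(S_xy+K_x\bar y),\qquad
S_x=\begin{pmatrix}w\bar A&\chi\bar a\\ \bar\chi a^t&0\end{pmatrix},\quad
K_x=\begin{pmatrix}w\bar B&\bar\chi\bar a\\ \bar\chi\bar a^t&0\end{pmatrix}. \tag{4}$$

The matrix $S_x$ is Hermitian and $K_x$ is symmetric. Their values at $e^{i\theta}$ are smooth functions of the pair $(e^{i\theta},x(e^{i\theta}))$.

### 2.3 The hypotheses

Assume that $\Gamma$ is strictly plurisubharmonic in $z$, and let $x^*\in\mathcal A_{N+1}^\infty$ satisfy $T(x^*)=0$ and $w>0$. In this subsection and in Subsection 2.5, the functions $w,a,A,B$ are evaluated at $x^*$. Then

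$$wa=\chi F\quad\text{with }F\in\mathcal A_N^\infty .$$

Set $\mathcal N=\{h\in H_N^2: a^th=0\}$. The hypotheses of [HMW] are as follows.

i. The function $a$ has no zero on $\partial D$.

ii. The function $F$ is outer, that is, it has no nonconstant scalar inner divisor.

iii. The only $\psi\in H^2_{N-1}$ that satisfies

$$P_{<0}[M\psi]=\bar\chi\bar\psi \tag{5}$$

is $\psi=0$.

The symbol $M$ is defined in this way. Write $\mathcal N=\Theta H^2_{N-1}$, where $\Theta$ is a bounded analytic $N\times(N-1)$ matrix function with isometric boundary values. The matrix $w\Theta^tA\bar\Theta$ is bounded and uniformly positive definite, so it equals $\mu^t\bar\mu$ with $\mu$ and $\mu^{-1}$ bounded and analytic. Then

$$M=-\bar\chi\,wU^tBU,\qquad U=\Theta\mu^{-1}.$$

The functions $\Theta$ and $\mu$ come from the Beurling–Lax theorem and from spectral factorization [Hs]. They are part of the formulation of iii, and we need them only to read that hypothesis. When $N=1$, hypothesis i gives $\mathcal N=\{0\}$ and iii is vacuous.

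**Lemma 1** *Under hypotheses i–iii:*

(a) *$S_{x^*}$ is invertible at every point of $\partial D$.*

(b) *$F$ has no zero in the closed disk.*

(c) *If $\epsilon\in\mathcal N$ and $\int w\,h^t(A\bar\epsilon+B\epsilon)=0$ for all $h\in\mathcal N$, then $\epsilon=0$.*

**Proof.** (a) Suppose that $w\bar Au+s\chi\bar a=0$ and $a^tu=0$ at some point, with $u\in C^N$ and $s\in C$. Multiplying the first equation by $\bar u^t$ gives $\bar u^t\bar Au=0$. Hence $u=0$, and then $s=0$ by i.

(b) A zero on the circle is excluded by i. A zero in $D$ would make a Blaschke factor divide $F$, contrary to ii.

(c) We have $\mathcal N=UH^2_{N-1}$ and $wU^tA\bar U=I$. For $\epsilon=U\psi$ and $h=U\varphi$, the integral equals $\int\chi\varphi^t(\bar\chi\bar\psi-M\psi)$. It vanishes for all $\varphi\in H^2_{N-1}$ exactly when $P_{<0}[\bar\chi\bar\psi-M\psi]=0$. This is (5), so $\psi=0$. ∎

### 2.4 A criterion for invertibility

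**Proposition 1** *Let $S$ and $K$ be smooth $m\times m$ matrix functions on $\partial D$, with $S$ Hermitian and invertible at every point, and $K$ symmetric. Suppose that*

$$Ly=P(Sy+K\bar y)$$

*has no nonzero null vector in $\mathcal A_m^\infty$. Then $L$ is an isomorphism of $\mathcal S_p\cap H^2_m$ for every $p\ge0$, and hence a bijection of $\mathcal A_m^\infty$.*

**Proof.** For $y\in H_m^2$ put $Ry=Sy-Ly$. The $n$th Fourier coefficient of $Ry$ is

$$\sum_{k\ge0}\hat S_{n-k}\,\hat y_k\quad(n<0),\qquad\qquad -\sum_{k\ge0}\hat K_{n+k}\,\overline{\hat y_k}\quad(n\ge0).$$

Its norm is at most $\|y\|_0\sum_{|j|\ge|n|}(|\hat S_j|+|\hat K_j|)$, and this sum decays faster than any power of $|n|$. Therefore

$$\|Ry\|_p\le C_p\|y\|_0\qquad\text{for every }p\ge 0. \tag{6}$$

By the definition of $R$,

$$y=S^{-1}(Ly+Ry). \tag{7}$$

It follows that $Ly\in\mathcal S_p$ implies $y\in\mathcal S_p$, with

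$$\|y\|_p\le C_p'\big(\|Ly\|_p+\|y\|_0\big). \tag{8}$$

In particular every null vector in $H_m^2$ is smooth, so $L$ is one-to-one on $H^2_m$.

Next, $L$ is bounded below on $H_m^2$. Otherwise there are unit vectors $y_k$ with $Ly_k\to0$. By (6) the sequence $Ry_k$ is bounded in $\mathcal S_1$, so a subsequence converges in $L^2$. By (7) the corresponding $y_k$ converge, and their limit is a null vector of norm one. This is a contradiction.

Thus $L$ has closed range. The expression

$$\langle Ly,u\rangle=\Re\int(\bar u^tSy+\bar u^tK\bar y)$$

is symmetric in $y$ and $u$, so any vector orthogonal to the range is a null vector. Hence $L$ is invertible on $H_m^2$. By (8) its inverse is bounded on each $\mathcal S_p\cap H_m^2$, as is $L$ itself. ∎

### 2.5 $T'$ is one-to-one at the solution

**Proposition 2** *Under the hypotheses of Subsection 2.3, $T'_{x^*}$ has no nonzero null vector in $\mathcal A_{N+1}^\infty$.*

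**Proof.** Let $(\epsilon,\delta)$ be a smooth null vector. A real function whose negative Fourier coefficients vanish is constant. So (2) gives $c\in R$ and $G\in\mathcal A_N^\infty$ such that

$$2\Re(a^t\epsilon)=c,\qquad w(A\bar\epsilon+B\epsilon)+va=\chi G. \tag{9}$$

Multiply the first equation by $w$ to get $2\Re(\chi F^t\epsilon)=cw$. Integration gives $c=0$. The analytic function $\chi F^t\epsilon$ then has zero real part and vanishes at the origin, so it is zero. Thus $\epsilon\in\mathcal N$.

Multiply the second equation by $h^t$, with $h\in\mathcal N$, and integrate. Since $h^ta=0$ and $\int\chi h^tG=0$, Lemma 1(c) gives $\epsilon=0$.

Now (9) reads $(v/w)F=G$ on $\partial D$. Hence $G_jF_k=G_kF_j$ on the circle, and therefore on the closed disk. By Lemma 1(b), the quotients $G_j/F_j$, each taken where $F_j\ne0$, fit together into one function that is continuous on the closed disk and analytic in $D$. Its boundary values $v/w$ are real, so it is constant. Since $\int v=0$ and $\int w=1$, the constant is zero. Thus $v=0$, and so $\delta=0$. ∎

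### 2.6 The main convergence result

**Theorem 1** *Let $\Gamma$ be smooth and strictly plurisubharmonic in $z$. Let $x^*\in\mathcal A_{N+1}^\infty$ satisfy $T(x^*)=0$, $w>0$, and hypotheses i–iii. Then there is $\eta>0$ such that, for every $x$ in*

$$W=\{x\in\mathcal A_{N+1}^\infty:\ \|x-x^*\|_\infty<\eta\},$$

*the operator $T'_x:\mathcal A_{N+1}^\infty\to Y$ is bijective, and it and its inverse are bounded in the $\mathcal S_p$ norm for every $p\ge0$. The set $W$ is a neighborhood of $x^*$ in the $\mathcal S_p$ norm for every $p>1$.*

The hypotheses are exactly those of [HMW, Theorem 6]. As there, one set $W$ serves for all exponents.

**Proof.** By Lemma 1(a) and Propositions 1 and 2, $L_{x^*}$ is invertible on $H^2_{N+1}$. As $\|x-x^*\|_\infty\to0$, the matrices $S_x$ and $K_x$ tend uniformly to $S_{x^*}$ and $K_{x^*}$. Hence $L_x\to L_{x^*}$ in the operator norm of $H_{N+1}^2$.

So if $\eta$ is small and $x\in W$, then $S_x$ is invertible at every point and $L_x$ is one-to-one. Proposition 1 applies to $L_x$, and $T'_x=J^{-1}L_x$. The last assertion follows from $\|\cdot\|_\infty\le C_p\|\cdot\|_p$ for $p>1$. ∎

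To pass to the Newton estimate we use a textbook property of Sobolev spaces [T, Chapter 13, Sections 3 and 10]:

(∗) *Let $p>1$. Then $\|u_1u_2\|_p\le C\|u_1\|_p\|u_2\|_p$. Moreover, if $\Phi$ is smooth on $\partial D\times C^m$, then $u\mapsto\Phi(\cdot,u)$ takes bounded subsets of $\mathcal S_p$ to bounded subsets of $\mathcal S_p$.*

**Corollary 1** *Assume the hypotheses of Theorem 1 and fix $p>1$. There are $c,r>0$ such that, whenever $x\in\mathcal A^\infty_{N+1}$ and $\|x-x^*\|_p<r$, the Newton step (3) is defined, $\tilde x\in\mathcal A_{N+1}^\infty$, and*

$$\|\tilde x-x^*\|_p\le c\,\|x-x^*\|_p^2 .$$

*The Newton iterates that start from any such $x$ converge to $x^*$ in $\mathcal S_p$.*

**Proof.** All operator norms are taken on $\mathcal S_p\cap H^2_{N+1}$. Write $S_x-S_{x'}$ and $K_x-K_{x'}$ as integrals of their derivatives along the segment from $x'$ to $x$. Then (∗) gives

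$$\|L_x-L_{x'}\|\le C\|x-x'\|_p$$

for $x,x'$ in the unit ball about $x^*$. Let $\kappa=\|L_{x^*}^{-1}\|$. Choose $r<\min\{1,1/(2\kappa C)\}$ so small that the ball of radius $r$ about $x^*$ lies in $W$. On this ball $\|L_x^{-1}\|\le2\kappa$, by the Neumann series, and $\tilde x$ is smooth by Theorem 1.

Put $e=x-x^*$. Since $JT(x)=\int_0^1L_{x^*+te}\,e\,dt$, we have

$$\tilde x-x^*=L_x^{-1}\int_0^1(L_x-L_{x^*+te})\,e\,dt .$$

The right side has norm at most $\kappa C\|e\|_p^2$, so we may take $c=\kappa C$. As $cr<1/2$, the iterates stay in the ball and converge. ∎

## 3 Failure of the theorem for $p\le1$

The proof in [HMW] uses continuity of $x\mapsto T'_x$ with respect to the $H^2$ norm of $x$. That norm does not control the values of $x$, and neither does any $\mathcal S_p$ norm with $p\le1$. The following example shows that the conclusion itself fails for these exponents.

**Proposition 3** *Let $N\ge1$ and*

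$$\Gamma(e^{i\theta},z)=(3+\cos\theta)|z|^2+2\Re(e^{i\theta}z_1)+1 .$$

*The hypotheses of Theorem 1 hold at $x^*=0$. Nevertheless, there are $x_n\in\mathcal A_{N+1}^\infty$ with $\|x_n\|_p\to0$ for all $0\le p\le1$, such that the Newton equation $T'_{x_n}y=-T(x_n)$ has no solution $y\in\mathcal A_{N+1}^\infty$.*

**Proof.** The function $\Gamma$ is positive and strictly plurisubharmonic. With $e_1$ the first coordinate vector, we have

$$a=(3+\cos\theta)\bar f+\chi e_1,\qquad B=0 .$$

At $x^*=0$ we get $\Gamma(\cdot,0)=1$, $w=1$, $F=e_1$ and $M=0$. So $T(x^*)=0$ and i–iii hold.

Let $h_n=\sum_{k=1}^n1/k$, and put

$$u_n=\frac1{h_n}\sum_{k=1}^n\frac{\chi^{2k}}k,\qquad f_n=\frac{1-3\chi}8\,u_n\,e_1,\qquad x_n=(f_n,0).$$

Then $\|u_n\|_1^2\le3/h_n\to0$, so $\|x_n\|_p\to0$ for $p\le1$.

Since $u_n(\pm1)=1$, we have $f_n(1)=-e_1/4$ and $f_n(-1)=e_1/2$. Consequently the function $a$ associated with $x_n$ vanishes at both $1$ and $-1$, while $\Gamma(\cdot,f_n)$ takes the values $3/4$ and $1/2$ there.

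The second component of the Newton equation says that $\Gamma(\cdot,f_n)+2\Re(a^t\epsilon)$ is constant. Evaluation at $1$ and $-1$ shows that this is impossible. ∎

Thus for $0\le p\le1$, every $\mathcal S_p$ neighborhood of $x^*$ contains points where $T'$ is not onto and the Newton step does not exist. The range $p>1$ in Theorem 1 and Corollary 1 is the largest possible.
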